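# Learning Gaussian Graphical Models in Total Variation from Size Constrained Measurements: A Square Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—The graph of a sparse Gaussian graphical model can be recovered from measurements that each reveal only $r$ of its $p$ variables. In this paper, we ask what it costs to go on and learn the distribution. Without a size constraint, $\mathcal O(p^2/\varepsilon^2)$ scalars give total variation error $\varepsilon$ on a bounded degree graph, however ill conditioned the model is. We show that a size constraint changes this. Let $\Lambda$ bound the variance inflation factors of the model. For fixed $r$ and degree bound $d\ge3$, the worst case data requirement is $\Theta(p^2\Lambda^2/\varepsilon^2)$ if $2\le r\le d$, and $\Theta(p^2\sqrt\Lambda/\varepsilon^2)$ for every $r\ge d+1$. The upper bounds are passive, and the lower bounds allow interaction. We then ask how large $r$ must be for $\Lambda$ to drop out. A bounded size suffices exactly on graph families of bounded treewidth. Finally, using ideas from secret sharing, we construct graphs of maximum degree three on which the square root law persists until $r$ is of order $p/\log p$.**

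***Index Terms*—Gaussian graphical models, sample complexity, density estimation, secret sharing, treewidth**

## I. Introduction

A graphical model describes a large system through local interactions. Its graph records which variables interact, but computing the probability of an event, or simulating the system, requires the distribution itself. For Gaussian models both learning problems are well understood when every sample contains all the variables. The graph can be selected with a sample size that depends only on the dimension, the degree and the weakest normalized edge [1], [2]. Given a graph with $p$ vertices and maximum degree $d$, the distribution can be learnt to total variation error $\varepsilon$ from $\mathcal O(dp/\varepsilon^2)$ samples, that is, $\mathcal O(dp^2/\varepsilon^2)$ scalars [3]. Neither guarantee involves the conditioning of the covariance matrix.

Motivated by neural recordings and sensor networks, Dasarathy [4] introduced a setting in which a sample may contain at most $r$ variables. He showed that the graph can still be selected, under assumptions on the partial correlations, by measuring the blocks of a covering design.

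This paper takes up the next step. Once the graph is known, can the same measurements deliver the distribution? Exact covariances on the vertices and edges determine the model [5], so the issue is stability. The closest results that we know of concern distributed estimators, which fit each row of the concentration matrix from the sample covariance of a neighborhood [6], [7]. The finite sample bound in [7, Theorem 3] is in Frobenius norm, and grows with the square of the largest eigenvalue of the concentration matrix. It leaves open whether local measurements must pay for poor conditioning, and how much.

We determine this price in terms of the largest variance inflation factor $\Lambda$. For fixed $d\ge3$ and $r$, large $p$ and $\Lambda$, and small $\varepsilon$, the number of scalars needed on the worst graph of maximum degree at most $d$ is

$$
\Theta\!\left(\frac{p^2\Lambda^2}{\varepsilon^2}\right)\ \text{ if } 2\le r\le d,\qquad\quad
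\Theta\!\left(\frac{p^2\sqrt\Lambda}{\varepsilon^2}\right)\ \text{ if } r\ge d+1. \tag{1}
$$

We first treat $r\le d$, where measuring pairs is already optimal up to constants. We then show that measuring whole neighborhoods lowers the exponent of $\Lambda$ from $2$ to $1/2$, and that no larger constant size lowers it further. Finally, we study the measurement size at which the dependence on $\Lambda$ disappears. On planar graphs it is of the order of the treewidth. On some graphs of maximum degree three it is at least of order $p/\log p$, even for models whose graph can be selected with $r=4$ at a cost independent of $\Lambda$.

## II. Problem Setup and Notation

Let $G=([p],E)$ have maximum degree at most $d$, where $d\ge1$, and let $N[i]$ consist of $i$ and its neighbors. A symmetric matrix is *supported on $G$* if its off-diagonal entries vanish outside $E$. Let $\mathcal M(G)$ be the set of positive definite $\Sigma$ for which $\Omega=\Sigma^{-1}$ is supported on $G$. We write $P_\Sigma=\mathcal N(0,\Sigma)$, and $\Sigma(S)$ for the principal submatrix indexed by $S$.

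For $X\sim P_\Sigma$, the largest *variance inflation factor* is

$$
\Lambda(\Sigma)=\max_i\Sigma_{ii}\Omega_{ii}=\max_i\frac{\operatorname{Var}(X_i)}{\operatorname{Var}(X_i\mid X_{[p]\setminus\{i\}})}.
$$

For $\Lambda\ge1$, let $\mathcal M(G,\Lambda)=\{\Sigma\in\mathcal M(G):\Lambda(\Sigma)\le\Lambda\}$. Rescaling the variables does not change $\Lambda(\Sigma)$, and the condition number of the correlation matrix lies between $\Lambda(\Sigma)$ and $p(d+1)\Lambda(\Sigma)$. If partial correlations given at most $d$ variables have magnitude at most $M<1$, as in Assumption (A2) of [4], then conditioning on one neighbor at a time gives $\Lambda(\Sigma)\le(1-M^2)^{-d}$.

Following [4], an *$r$-constrained algorithm* repeatedly chooses a set $S$ with $|S|\le r$ and observes a fresh copy of $X_S$, at a cost of $|S|$ scalars. Its choices may be random and may depend on earlier observations. It is *passive* if they are fixed in advance.

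**Definition 1** ($r$-Sample Complexity of Fitting)**.** *Let $n_r(G,\Lambda,\varepsilon)$ be the least $n$ for which some $r$-constrained algorithm, given $G,\Lambda,\varepsilon$ and spending at most $n$ scalars, has the following guarantee. For every $\Sigma\in\mathcal M(G,\Lambda)$, with probability at least $2/3$, it returns a distribution $\widehat P$ with $\mathrm{TV}(\widehat P,P_\Sigma)\le\varepsilon$.*

Throughout, $0<\varepsilon\le10^{-4}$. The letters $c,C$ denote positive absolute constants, while $c_G$ and the constants in $\Theta_G$ may depend on $G$. We use $\|\cdot\|$ for the Euclidean and operator norms, and put $\|v\|_\Sigma^2=v^\intercal\Sigma v$. A vector is *$r$-sparse* if it has at most $r$ nonzero entries.

For an estimate $\widehat\Sigma=\widehat\Omega^{-1}\in\mathcal M(G)$, put $\Delta=\widehat\Sigma-\Sigma$. Its local error on $S$ is $\eta_S=\|\Sigma(S)^{-1/2}\Delta(S)\Sigma(S)^{-1/2}\|$, so that

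$$
|v^\intercal\Delta w|\le\eta_S\|v\|_\Sigma\|w\|_\Sigma\quad\text{for } v,w \text{ supported on } S. \tag{2}
$$

Its global error is $\Phi=\operatorname{tr}\big((\Omega-\widehat\Omega)\Delta\big)$, which is twice the sum of the two Kullback–Leibler divergences between $P_\Sigma$ and $P_{\widehat\Sigma}$. By Pinsker's inequality,

$$
\mathrm{TV}(P_{\widehat\Sigma},P_\Sigma)^2\le\Phi/8. \tag{3}
$$

## III. The Case of $r\le d$

All our upper bounds use one passive algorithm, with different families of sets. We are concerned with its data requirement and make no claim about its running time. It uses the following metric on positive definite matrices:

$$
\operatorname{dist}(A,B)=\sup_{v\ne0}\left|\log\frac{v^\intercal Av}{v^\intercal Bv}\right|.
$$

**Algorithm 1** Local Fitting

*Input:* $G$, sets $S_1,\dots,S_m$ of size at most $s$, and a tolerance $0<\beta\le1/4$.

1. For each $k$, draw $N=\lceil192\,ms(s+1)/\beta\rceil$ copies of $X_{S_k}$ and form their second moment matrix $\Gamma_k$.
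2. Return any $\widehat\Sigma\in\mathcal M(G)$ with $\sum_k\operatorname{dist}(\widehat\Sigma(S_k),\Gamma_k)^2\le\beta/16$. If there is none, return $I$.

**Lemma 1.** *Algorithm 1 spends at most $Cm^2s^3/\beta$ scalars. With probability at least $2/3$, its output satisfies $\sum_k\eta_{S_k}^2\le\beta$.*

*Proof:* The cost is at most $msN$. Put $Z_k=\Sigma(S_k)^{-1/2}\Gamma_k\Sigma(S_k)^{-1/2}-I$. Then $\mathbb E\|Z_k\|_F^2\le s(s+1)/N$, so Markov's inequality gives $\sum_k\|Z_k\|_F^2\le\beta/64$ with probability at least $2/3$.

On this event $\operatorname{dist}(\Sigma(S_k),\Gamma_k)\le2\|Z_k\|$, so $\Sigma$ itself is feasible in Step 2. By the triangle inequality, the numbers $\delta_k=\operatorname{dist}(\widehat\Sigma(S_k),\Sigma(S_k))$ satisfy $\sum_k\delta_k^2\le\beta/4$. Finally, $\eta_{S_k}\le e^{\delta_k}-1\le2\delta_k$. ∎

The first half of (1) is contained in the next theorem.

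**Theorem 1.**

*(a) For every $G$, $\ n_2(G,\Lambda,\varepsilon)\le Cd^4p^2\Lambda^2/\varepsilon^2$.*

*(b) If $2\le r\le d<p$ and $\Lambda\ge3(r+1)$, then some $G$ of maximum degree at most $d$ has $n_r(G,\Lambda,\varepsilon)\ge cr^{-4}p^2\Lambda^2/\varepsilon^2$.*

*(c) If $G$ contains a cycle, then $n_2(G,\Lambda,\varepsilon)=\Theta_G(\Lambda^2/\varepsilon^2)$ as $\Lambda\to\infty$.*

*Proof of (a):* Run Algorithm 1 on the singletons and the edges, with $\beta=\varepsilon^2/(2(d+1)^2\Lambda^2)$. Since $m\le p(1+d/2)$, the cost is as claimed.

For the analysis, rescale so that $\Sigma_{ii}=1$ for all $i$. Then $|\Omega_{ij}|\le\Lambda$, and so $\|\Omega\|\le(d+1)\Lambda$. On the event of Lemma 1, (2) shows that the squared entries of $\Delta$ on the diagonal and the edges sum to at most $2\beta$. Let $F=\Sigma^{1/2}(\widehat\Omega-\Omega)\Sigma^{1/2}$, with eigenvalues $\mu_j>-1$. Since $\widehat\Omega-\Omega$ is supported on $G$,

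$$
\frac{\|F\|_F^2}{1+\|F\|_F}\le\sum_j\frac{\mu_j^2}{1+\mu_j}=\Phi\le\sqrt{2\beta}\,\|\widehat\Omega-\Omega\|_F\le\sqrt{2\beta}\,\|\Omega\|\|F\|_F\le\varepsilon\|F\|_F .
$$

Hence $\|F\|_F\le2\varepsilon$ and $\Phi\le2\varepsilon^2$. Now apply (3). ∎

Our lower bounds use families of models that change globally while their small marginals barely change.

**Definition 2** (Hidden Path)**.** *A differentiable family $\Sigma_\theta$, $\theta\in[1,2]$, with derivative $\dot\Sigma_\theta$, is an $(r,\gamma)$-hidden path if there is a fixed $u\ne0$ such that, for all $\theta$:*

*(P1) $|v^\intercal\dot\Sigma_\theta v|\le\gamma\,v^\intercal\Sigma_\theta v$ for every $r$-sparse $v$;*

*(P2) $u^\intercal\dot\Sigma_\theta u\le-\frac14u^\intercal\Sigma_\theta u$.*

**Lemma 2.** *Suppose that $\mathcal M(H,\Lambda)$ contains an $(r,\gamma)$-hidden path with $0<\gamma\le1$, and that $G$ contains $b\ge1$ vertex disjoint copies of $H$ as subgraphs. Then $n_r(G,\Lambda,\varepsilon)\ge cb^2/(\gamma^2\varepsilon^2)$.*

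*Proof:* We use Assouad's method [8]. Put $\tau=6400\,\varepsilon/\sqrt b\le1$. For $\sigma\in\{0,1\}^b$, let $P_\sigma$ make the copies independent, with covariance $\Sigma_{1+\tau\sigma_j}$ on copy $j$. All other variables are independent standard normals. These models belong to $\mathcal M(G,\Lambda)$.

We first show that the models are separated. By [9, Theorem 1.1],

$$
\mathrm{TV}(P_A,P_B)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\},
$$

where the $\lambda_i$ are the eigenvalues of $A^{-1}B-I$. Apply this to the $b$ independent variables obtained by projecting each copy on $u$. By (P2), changing $\sigma_j$ from $0$ to $1$ multiplies the variance of the $j$-th one by at most $e^{-\tau/4}\le1-\tau/8$. So if $\sigma,\sigma'$ are at Hamming distance $h$, then

$$
\mathrm{TV}(P_\sigma,P_{\sigma'})\ge\tfrac1{100}\min\{1,\tau\sqrt h/8\}. \tag{4}
$$

Take an algorithm as in Definition 1 with budget $n$, and let $\widehat\sigma$ index a model closest to its output. When the algorithm succeeds, $\mathrm{TV}(P_{\widehat\sigma},P_\sigma)\le2\varepsilon$, and (4) shows that at most $b/16$ bits of $\widehat\sigma$ are wrong. The expected fraction of wrong bits is thus at most $1/16+1/3<2/5$.

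We next bound the information gathered. Let $Q_\sigma$ be the law of the algorithm's transcript, let $\sigma^j$ be $\sigma$ with bit $j$ flipped, and let $\nu_j$ count the scalars taken from copy $j$. Suppose a measurement meets copy $j$ in $s\le r$ vertices. By (P1), the covariances of these vertices under $\sigma$ and $\sigma^j$ are within $\gamma\tau$ in the metric $\operatorname{dist}$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the divergence between the two laws of the measurement is at most $s\gamma^2\tau^2/2$. The chain rule, which allows interactive choices, gives

$$
\mathrm{KL}(Q_\sigma\|Q_{\sigma^j})\le\tfrac12\gamma^2\tau^2\,\mathbb E_\sigma\nu_j .
$$

As $\sum_j\nu_j\le n$, the inequalities of Pinsker and Jensen show that the average of $\mathrm{TV}(Q_\sigma,Q_{\sigma^j})$ over $\sigma$ and $j$ is at most $a=\gamma\tau\sqrt{n/(4b)}$. For uniform $\sigma$, the expected fraction of wrong bits is therefore at least $(1-a)/2$. It follows that $a>1/5$, which is the claim. ∎

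*Proof of Theorem 1(b),(c):* Let $A\succeq0$ be nonzero and supported on $H$, with least nonzero eigenvalue $\lambda$, and let $\Pi$ project onto its kernel. Suppose that $\|\Pi v\|^2\ge a\|v\|^2$ for all $r$-sparse $v$, where $0<a\le1$. Put

$$
\Sigma_\theta=(\theta A+tI)^{-1},\qquad t=3\|A\|/\Lambda,\qquad\gamma=t/(a\lambda),
$$

and assume that $\gamma\le1$, so that $t\le\lambda$.

Then $\Lambda(\Sigma_\theta)\le(2\|A\|+t)/t\le\Lambda$. Property (P1) holds because $\|\dot\Sigma_\theta\|\le1/\lambda$, while $v^\intercal\Sigma_\theta v\ge a\|v\|^2/t$ for $r$-sparse $v$. Property (P2) holds for an eigenvector $u$ with eigenvalue $\lambda$, because $\lambda/(\theta\lambda+t)\ge1/3$.

For (b), let $H$ be a clique on $r+1$ vertices and let $A$ project onto the all-ones vector. Then $\|A\|=\lambda=1$, and Cauchy–Schwarz gives $a=1/(r+1)$. So $\gamma=3(r+1)/\Lambda$. Apply Lemma 2 to $\lfloor p/(r+1)\rfloor$ disjoint cliques.

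For (c), let $H$ be the cycle $1,\dots,\ell$. Let $B$ be its adjacency matrix with the sign of the edge $\{\ell,1\}$ reversed, and put $A=2\cos(\pi/\ell)I-B$. The eigenvalues of $B$ are $2\cos((2j+1)\pi/\ell)$. Thus $A\succeq0$, with kernel spanned by $(\cos(\pi i/\ell))_i$ and $(\sin(\pi i/\ell))_i$. No two of the points $(\cos(\pi i/\ell),\sin(\pi i/\ell))$ are parallel, so no nonzero $2$-sparse vector is orthogonal to the kernel. Hence some $a>0$ works for $r=2$. Apply Lemma 2 with $b=1$, together with (a). ∎

## IV. The $r\ge d+1$ Case: Connection to Secret Sharing

We now allow a measurement to hold a whole neighborhood. The following theorem gives the second half of (1). We have not tried to optimize the powers of $r$.

**Theorem 2.**

*(a) For every $G$ and every $r\ge d+1$,*

$$
n_r(G,\Lambda,\varepsilon)\le Cd^3p^2\sqrt\Lambda/\varepsilon^2 .
$$

*(b) If $r\ge2$ and $p\ge r(r+1)$, then there is a $G$ of maximum degree at most three such that, for all $\Lambda\ge Cr^{40}$,*

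$$
n_r(G,\Lambda,\varepsilon)\ge cr^{-24}p^2\sqrt\Lambda/\varepsilon^2 .
$$

*Proof of (a):* Run Algorithm 1 on $N[1],\dots,N[p]$ with $\beta=\varepsilon^2/\sqrt\Lambda$, which has the claimed cost. Work on the event of Lemma 1, and write $\eta_i=\eta_{N[i]}\le1/2$.

The vectors $e_i$, $\widehat\Omega e_i$ and $w_i=(\Omega-\widehat\Omega)e_i$ are all supported on $N[i]$. Moreover, $\Sigma w_i=\Delta\widehat\Omega e_i$ and $\|\Omega e_i\|_\Sigma^2=\Omega_{ii}$. By (2),

$$
\|w_i\|_\Sigma^2=w_i^\intercal\Delta\widehat\Omega e_i\le\eta_i\|w_i\|_\Sigma\big(\sqrt{\Omega_{ii}}+\|w_i\|_\Sigma\big),
$$

so $\|w_i\|_\Sigma\le2\eta_i\sqrt{\Omega_{ii}}$. A second use of (2) gives

$$
\Phi=\sum_iw_i^\intercal\Delta e_i\le2\sum_i\eta_i^2\sqrt{\Sigma_{ii}\Omega_{ii}}\le2\beta\sqrt\Lambda=2\varepsilon^2 . \tag{5}
$$

Now apply (3). ∎

To show that the square root in (5) is necessary, we hide a parameter in the way that a secret is hidden among shares [10]. Strong local constraints confine $X$ to the vicinity of a subspace. On that subspace, a linear function (the secret) cannot be computed from any $r$ coordinates, although its square is a sum of vertex and edge terms. A model on the graph can therefore control the variance of the secret with very little effect on small marginals.

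**Definition 3** ($r$-Mask)**.** *An $r$-mask on $H$ consists of symmetric matrices $A\succeq0$ and $D$, both supported on $H$, and a linear functional $\varphi$ on $K=\ker A$, such that:*

*(M1) $x^\intercal Dx=\varphi(x)^2$ for all $x\in K$;*

*(M2) for every $S$ with $|S|\le r$, some $y\in K$ has $y_S=0$ and $\varphi(y)=1$.*

After rescaling $D$ and $\varphi$, we may write $\varphi(x)=u^\intercal x$ for a unit vector $u\in K$. We then say that the mask has *scale* $L\ge2$ if $\|A\|,\|D\|\le L$, the nonzero eigenvalues of $A$ are at least $1/L$, and the vectors in (M2) can be chosen with $\|y\|\le L$. Every mask has some finite scale.

**Lemma 3.** *If $H$ has an $r$-mask of scale $L$ and $\Lambda\ge10^{12}L^{20}$, then $\mathcal M(H,\Lambda)$ contains an $(r,\gamma)$-hidden path with $\gamma=200L^5\Lambda^{-1/4}\le1$.*

*Proof:* Put $t=L\Lambda^{-1/4}\le10^{-3}L^{-4}$, and consider

$$
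\Omega_\theta=A+\theta t^3D+t^4I, \tag{6}
$$

which is supported on $H$. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto $K^\perp$, $\operatorname{span}(u)$ and $K\cap u^\perp$. We bring these subspaces to a common scale with

$$
U=\Pi_0+t^{-3/2}\Pi_1+t^{-2}\Pi_2 .
$$

By (M1), $(\Pi_1+\Pi_2)D(\Pi_1+\Pi_2)=\Pi_1$. Hence $t^3UDU=\Pi_1+R$, where

$$
R=t^3\Pi_0D\Pi_0+t^{3/2}(\Pi_0D\Pi_1+\Pi_1D\Pi_0)+t(\Pi_0D\Pi_2+\Pi_2D\Pi_0)
$$

has norm at most $5Lt$. Also $UAU=A$ and $\|t^4U^2-\Pi_2\|\le t$. So $B=U\Omega_\theta U$ is within $11Lt$ of $B_0=A+\theta\Pi_1+\Pi_2$.

The spectrum of $B_0$ lies in $[1/L,L]$. Therefore the spectrum of $B$ lies in $[1/(2L),2L]$, and

$$
\|B^{-1}u-u/\theta\|\le\|B^{-1}-B_0^{-1}\|\le22L^3t. \tag{7}
$$

In particular $\Sigma_\theta=\Omega_\theta^{-1}=UB^{-1}U$ is positive definite, and

$$
\Lambda(\Sigma_\theta)\le\|\Sigma_\theta\|\,\|\Omega_\theta\|\le2Lt^{-4}\cdot2L\le\Lambda .
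$$

Differentiating in $\theta$, we obtain

$$
\dot\Sigma_\theta=-UB^{-1}(\Pi_1+R)B^{-1}U=-U(\theta^{-2}\Pi_1+R')U,\qquad\|R'\|\le86L^3t. \tag{8}
$$

Here $B^{-1}RB^{-1}$ contributes at most $20L^3t$ to the error. Replacing $B^{-1}uu^\intercal B^{-1}$ by $\theta^{-2}uu^\intercal$ contributes at most $66L^3t$, by (7).

To prove (P1), let $v$ be $r$-sparse and take $y$ from (M2) for its support. Then $0=v^\intercal y=u^\intercal v+(\Pi_2v)^\intercal y$, so $|u^\intercal v|\le L\|\Pi_2v\|$. For $z=Uv$, this gives

$$
(u^\intercal z)^2=t^{-3}(u^\intercal v)^2\le L^2t^{-3}\|\Pi_2v\|^2=L^2t\|\Pi_2z\|^2 .
$$

By (8), $|v^\intercal\dot\Sigma_\theta v|\le87L^3t\|z\|^2$. Since $v^\intercal\Sigma_\theta v\ge\|z\|^2/(2L)$, (P1) holds with $\gamma=200L^4t$.

Finally, (7) and (8) give

$$
t^3\Big(-u^\intercal\dot\Sigma_\theta u-\tfrac14u^\intercal\Sigma_\theta u\Big)\ge\frac1{\theta^2}-\frac1{4\theta}-92L^3t\ge\frac18-92L^3t>0,
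$$

which is (P2). ∎

*Proof of Theorem 2(b):* Take $r+1$ disjoint paths with $r$ vertices each. Join every two paths by one edge, in such a way that these edges form a perfect matching. The resulting graph $H$ has $q=r(r+1)$ vertices and maximum degree at most three.

Let $A$ be the Laplacian of the paths. Its kernel $K$ consists of the vectors that take a constant value $z_j$ on each path $j$. Let $J$ be the adjacency matrix of the matching, and put $D=(I+rJ)/(r+1)$ and $u=\mathbf 1/\sqrt q$. For $x\in K$,

$$
x^\intercal Dx=\frac r{r+1}\Big(\sum_jz_j\Big)^2=(u^\intercal x)^2 .
$$

Any $r$ vertices miss some path. The indicator of that path, multiplied by $\sqrt q/r$, satisfies (M2) and has norm $\sqrt{r+1}$.

We have $\|A\|\le4$ and $\|D\|\le1$, and the least nonzero eigenvalue of $A$ is $4\sin^2(\pi/(2r))\ge4/r^2$. So this is an $r$-mask of scale $r^2$. Let $G$ consist of $\lfloor p/q\rfloor$ copies of $H$, padded with isolated vertices, and apply Lemmas 3 and 2. ∎

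The same two lemmas, with $b=1$, show the following for any $G$ that has a subgraph with an $r$-mask:

$$
n_r(G,\Lambda,\varepsilon)\ge c_G\sqrt\Lambda/\varepsilon^2\quad\text{for all sufficiently large }\Lambda. \tag{9}
$$

When $r\ge d+1$, this is matched by Theorem 2(a).

## V. The Measurement Size Needed to Remove the Dependence on Conditioning

At $r=p$ the data requirement is bounded independently of $\Lambda$, so on each graph the square root law must end somewhere. We define

$$
r^*(G)=\min\Big\{r:\ \sup_\Lambda n_r(G,\Lambda,\varepsilon)<\infty\text{ for every }\varepsilon\Big\}.
$$

We first place this number between two known graph parameters. One is the treewidth $\mathrm{tw}(G)$, the least $w$ such that $G$ is a subgraph of a chordal graph whose cliques have at most $w+1$ vertices. The other is Colin de Verdière's parameter $\nu(G)$ [11]. It is the largest nullity of a real $A\succeq0$ whose nonzero off-diagonal entries are exactly the edges of $G$, and which has the *strong Arnold property*: the only symmetric $Y$ that satisfies $AY=0$ and vanishes on the diagonal and the edges is $Y=0$.

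**Theorem 3.** *For every graph $G$,*

$$
\nu(G)\le r^*(G)\le\mathrm{tw}(G)+1 .
$$

*More precisely, (9) holds for $r<\nu(G)$, and $n_r(G,\Lambda,\varepsilon)\le C(\mathrm{tw}(G)+1)^4p^2/\varepsilon^2$ for $r>\mathrm{tw}(G)$.*

*Proof:* Put $s=\mathrm{tw}(G)+1$ and take a chordal supergraph with cliques of size at most $s$. Order the vertices so that the earlier neighbors $\mathrm{pa}(i)$ of each vertex $i$ in this supergraph form a clique. Every density from $\mathcal M(G)$ then factors as $\prod_if(x_i\mid x_{\mathrm{pa}(i)})$ [5].

Run Algorithm 1 on the sets $S_i=\{i\}\cup\mathrm{pa}(i)$, with $\beta=\varepsilon^2/s$. By the chain rule, $\mathrm{KL}(P_{\widehat\Sigma}\|P_\Sigma)$ is a sum of $p$ conditional divergences. The $i$-th is at most the divergence between the marginals on $S_i$. On the event of Lemma 1 this is at most $s\eta_{S_i}^2/2$, because $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The total is at most $\varepsilon^2/2$, and Pinsker's inequality gives the upper bound.

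For the lower bound, let $A$ attain $\nu(G)$, and let $\Pi$ project onto $K=\ker A$. Consider the map $D\mapsto\Pi D\Pi$ from matrices supported on $G$ to symmetric matrices $Y$ with $Y=\Pi Y\Pi$. A $Y$ in the target that is orthogonal to the image satisfies $AY=0$ and vanishes on the diagonal and the edges. So $Y=0$, and the map is onto.

If $r<\dim K$, then the spaces $\operatorname{span}\{\Pi e_i:i\in S\}$ with $|S|\le r$ are finitely many proper subspaces of $K$. Choose a unit vector $u\in K$ outside all of them, and choose $D$ with $\Pi D\Pi=uu^\intercal$. This gives (M1). For each $S$, some $y\in K$ is orthogonal to $\Pi e_i$ for all $i\in S$ but not to $u$, which gives (M2). Now apply (9). ∎

For example, pairs suffice on forests, which complements Theorem 1(c).

**Corollary 1.** *On any family of graphs, $r^*$ is bounded if and only if the treewidth is bounded. On planar graphs, $r^*(G)=\Theta(\mathrm{tw}(G)+1)$. In particular, the square grid with $p$ vertices has $r^*=\Theta(\sqrt p)$.*

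*Proof:* By [11], $\nu$ does not increase under taking minors, and $\nu(T_g)=g$, where $T_g$ is the triangular piece of the triangular lattice with $g$ vertices on each side. The graph $T_g$ is a minor of the $g\times2g$ grid: keep the middle $2j$ vertices of row $j$ and contract them in consecutive pairs.

Every graph of sufficiently large treewidth has an $h\times h$ grid minor [12]. For planar graphs, treewidth $6h$ is sufficient [13]. The claims now follow from Theorem 3. ∎

The surjectivity in the proof of Theorem 3 implies $\binom{\nu(G)+1}2\le p+|E|$. On bounded degree graphs, that theorem therefore cannot give a lower bound above order $\sqrt p$. Masks can do much better, since they need only one square to be expressed locally.

We use the fast Fourier transform to express the square of a polynomial's value at a generic point. Circuits that withstand the probing of a few wires were introduced by Ishai, Sahai and Wagner [14]. The idea of protecting a Fourier transform circuit by the choice of an evaluation point is due to Goudarzi, Joux and Rivain [15].

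**Theorem 4.** *For every sufficiently large $p$, there is a graph $G$ on $p$ vertices, of maximum degree three, such that, as $\Lambda\to\infty$,*

$$
n_r(G,\Lambda,\varepsilon)=\Theta_G\big(\sqrt\Lambda/\varepsilon^2\big)\qquad\text{for all }\ 4\le r\le\frac{cp}{\log p}.
$$

*The lower bound holds even for models with $|\Omega_{ij}|\ge\frac1{12}\sqrt{\Omega_{ii}\Omega_{jj}}$ on every edge.*

*Proof:* The upper bound is Theorem 2(a). For the lower bound, let $k$ be a power of two. We will build a $(k-1)$-mask on a graph $H_k$ with $\mathcal O(k\log k)$ vertices and maximum degree three. Taking $k$ as large as possible and padding with isolated vertices then gives the result, by (9).

*The circuit.* For real inputs $z_0,\dots,z_{k-1}$, let $f(x)=\sum_jz_jx^j$. Let $\zeta$ be a primitive $2k$-th root of unity. The fast Fourier transform computes the real and imaginary parts $a_j,b_j$ of $f(\zeta^j)$, for $0\le j<2k$, using $\mathcal O(k\log k)$ real operations of the form $\alpha w'+\beta w''$ with $|\alpha|,|\beta|\le1$. We also compute each $a_j+b_j$.

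Since $\alpha w'=(\alpha+2)w'-2w'$, each operation can be replaced by three gates of the same form whose coefficients have magnitude in $[1,3]$. We call the inputs and the gate outputs *wires*. Each wire is a linear form in $z$.

*The secret.* The span of any $k-1$ wires is a proper subspace of the linear forms on $\mathbb R^k$. By the Vandermonde determinant, it contains the form $z\mapsto f(\xi)$ for at most $k-1$ real values of $\xi$. We can thus fix a real $\xi$ such that $f(\xi)$ lies in the span of no $k-1$ wires.

The polynomial $f^2$ has degree less than $2k$. So Lagrange interpolation writes $f(\xi)^2$ as a linear combination of the $f(\zeta^j)^2$, with coefficients independent of $z$. Take real parts and use $2a_jb_j=(a_j+b_j)^2-a_j^2-b_j^2$. This gives real numbers $c_w$ with

$$
f(\xi)^2=\sum_{\text{wires }w}c_w\,w(z)^2\quad\text{for all }z. \tag{10}
$$

*The graph.* Give each wire $w$ a *home* vertex $h(w)$, and one *tap* vertex for each of its uses as an operand. Arrange the home and the taps in a path starting at the home, and attach the constraint $x_i-x_j$ to each edge $\{i,j\}$ of this path. For each gate $w=\alpha w'+\beta w''$, with taps $i',i''$ for its operands, add two new vertices $j',j''$ and the constraints

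$$
x_{j'}-\alpha x_{i'},\qquad x_{j''}-\beta x_{i''},\qquad x_{h(w)}-x_{j'}-x_{j''}.
$$

Let $x^\intercal Ax$ be the sum of the squares of all the constraints, and let $H_k$ join two vertices when they share a constraint. There is one vertex per input and there are five per gate. Every degree is at most three.

The vectors in $K=\ker A$ correspond bijectively to the inputs $z$. On $K$, every coordinate is a multiple of one wire, and $x_{h(w)}=w(z)$. Let $\varphi=f(\xi)$, and let $D$ be diagonal, with entry $c_w$ at $h(w)$ and zero elsewhere. Then (10) is (M1), and the choice of $\xi$ gives (M2) with $r=k-1$.

*The edge strengths.* No two vertices share more than one constraint, so $|A_{ij}|\ge1$ on every edge. Also $A_{ii}\le1+1+9=11$. The matrices (6) converge to $A$ as $\Lambda\to\infty$, which proves the last claim. ∎

These models separate fitting from selection. Their graph can be found with $r=4$ by comparing conditional variances, as is done with full samples in [1], [2]. Indeed, for $i\notin S$, the quantity $\Omega_{ii}\operatorname{Var}(X_i\mid X_S)$ equals $1$ if $S$ contains all neighbors of $i$, and is at least $(1-12^{-2})^{-1}$ otherwise. The neighborhood of $i$ is thus the smallest near minimizer of the conditional variance over $|S|\le3$. A residual sum of squares estimates each such variance up to a normalized $\chi^2$ factor, whose law does not involve $\Sigma$. So the cost of selecting the graph is independent of $\Lambda$.

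A similar lower bound holds on every bounded degree expander. Recall that $G$ is an *$\alpha$-expander* if at least $\alpha|S|$ edges leave every set $S$ of at most $p/2$ vertices.

**Corollary 2.** *For each $d$ and $0<\alpha<1$ there is a $c'>0$ such that (9) holds for every $\alpha$-expander of maximum degree at most $d$ and every $r\le c'p/\log^2p$. In particular, $r^*(G)>c'p/\log^2p$.*

*Proof:* By [16, Theorem 1.1], every graph with at most $(\alpha/d)^Cp/(C\log p)$ vertices and edges in total is a minor of $G$. This includes $H_k$ for some $k$ of order $p/\log^2p$. Since $H_k$ has maximum degree three, $G$ contains a subdivision of it [17].

We carry the mask over one subdivision at a time. To put a new vertex $h$ on the edge $\{i,j\}$, add $(x_h-x_i+A_{ij}x_j)^2$ to the form $x^\intercal Ax$. This cancels the $x_ix_j$ term, so the new matrix is positive semidefinite and supported on the subdivided graph. Its kernel is the old kernel extended by $x_h=x_i-A_{ij}x_j$. Extending the diagonal matrix $D$ by zero preserves (M1).

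On the final kernel, each coordinate is a linear combination of at most two coordinates of $H_k$. So (M2) holds with $r=\lfloor(k-1)/2\rfloor$, and (9) applies. ∎

Unlike the constants in Theorem 2, those in Theorem 4 and Corollary 2 are not shown to be polynomial in the size of the graph. We also do not know whether the logarithms can be removed, or more generally whether $r^*(G)$ is of the order of $\mathrm{tw}(G)+1$ for all graphs.
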